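\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage{titlesec}
\allowdisplaybreaks
\numberwithin{equation}{section}
\titleformat*{\section}{\large\bfseries}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Li}{Li}

\begin{document}
\begin{center}
{\large A sum rule for eigenvector entropy and level compressibility\\ in the Anderson model with a Cauchy component}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We study the Anderson model in a box of $N$ sites of $\mathbb{Z}^d$, with a single site distribution that is a Cauchy law convolved with an arbitrary probability measure. We show that the pair correlations of the eigenvalues determine the mean Shannon entropy of the eigenvectors. At every energy and every disorder strength, this entropy equals $\int(1-\chi(u))\,du/u$ up to an error $O(\sqrt{\log N})$, where $\chi(u)$ is the level compressibility on the energy scale $u$. The Laplacian may be replaced by any Hermitian matrix, provided the density of states stays bounded below. For the Anderson model with $d\le3$ the error is $O(1)$, and $\chi(u)$ may be taken to be the ratio of variance to mean of an eigenvalue count. For these potentials we thus obtain the relation $\chi+D_1/d=1$, conjectured by Bogomolny and Giraud for critical systems. It holds unconditionally when $\chi$ is averaged over scales, and for the limiting exponents whenever the compressibility has a common limit on the mesoscopic scales. We do not prove that such a limit exists.\\~\\
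{\bf MSC (2020):} 82B44, 47B80, 60B20, 81Q10.\\
{\bf Keywords:} Anderson model, Cauchy disorder, number variance, level compressibility, information dimension.

\section{Introduction}
Let $\Lambda_L=\{-L,\dots,L\}^d$. The Anderson Hamiltonian on $\ell^2(\Lambda_L)$ is
\begin{equation}\label{model}
H^\omega_L=\Delta_L+V^\omega,\quad (\Delta_Lu)(x)=\sum_{y\in\Lambda_L,\,|y-x|=1}u(y),\quad (V^\omega u)(x)=\omega_xu(x).
\end{equation}
As in Dolai \cite{D}, the $\omega_x$ are independent with law $\mu_1*\mu_2$, where $\mu_1$ has density $\lambda/(\pi(t^2+\lambda^2))$, $\lambda>0$, and $\mu_2$ is an arbitrary probability measure on $\mathbb{R}$. Much of our argument does not use the lattice, so we also consider
\begin{equation}\label{general}
H=A+V^\omega\quad\text{on }\ell^2(\Lambda),
\end{equation}
where $\Lambda$ is a set of $N\ge2$ points and $A$ is any deterministic Hermitian matrix. In (\ref{model}) we have $N=(2L+1)^d$.

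The eigenvalues $E_j$ of $H$ are almost surely simple. Let $\psi_j$ be the normalized eigenvectors and $\cN(I)$ the number of eigenvalues in $I$. The formula of Lloyd \cite{Ll}, in the form given in \cite{D}, says that $\E\,\cN(I)=N\int_I\rho$ with
\begin{equation}\label{lloyd}
\rho(E)=\frac1{\pi N}\,\E\im\Tr(A+V_2-E-i\lambda)^{-1}.
\end{equation}
Here $V_2$ is diagonal with independent entries of law $\mu_2$. Hence $0<\rho\le1/(\pi\lambda)$ and $|\rho'|\le\rho/\lambda$. For (\ref{model}), Jensen's inequality gives a lower bound independent of $L$,
$$\rho(E)\ge\frac1\pi\int\frac{\lambda\,d\mu_2(t)}{\lambda^2+2d+(t-E)^2}.$$

We write $\E_E$ for the expectation as seen from an eigenvalue at $E$:
\begin{equation}\label{palm}
\E_Ef=\lim_{\epsilon\downarrow0}\frac{\E\sum_{j:|E_j-E|\le\epsilon}f(E_j,H)}{\E\,\cN[E-\epsilon,E+\epsilon]}.
\end{equation}
For the functions we use, the limit exists at every $E$ (Lemma \ref{lem-palm}). If $\psi$ denotes the eigenvector of the distinguished eigenvalue, the mean eigenvector entropy is
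\begin{equation}\label{ent}
\Ent(E)=\E_E\Big(-\sum_{x\in\Lambda}|\psi(x)|^2\log|\psi(x)|^2\Big)\in[0,\log N].
\end{equation}
For (\ref{model}), the limit $D_1$ of $\Ent(E)/\log(2L+1)$, when it exists, is called the information dimension of the eigenvectors.

The level compressibility on the scale $u>0$ is measured in two customary ways:
\begin{align}
\chi(E,u)&=\E_E\,\cN[E-u,E+u]-\E\,\cN[E-u,E+u],\label{chi}\\
\sigma(E,u)&=\frac{\Var\cN(I_{E,u})}{\E\,\cN(I_{E,u})},\qquad I_{E,u}=\big[E-\tfrac u2,E+\tfrac u2\big].\label{sigma}
\end{align}
The count under $\E_E$ includes the eigenvalue at $E$. Thus $1-\chi(E,u)$ is the mean number of levels which that eigenvalue expels from the window, that is, the integral of the two-point cluster function. Both $\chi$ and $\sigma$ equal $1$ for a Poisson process. For a Wigner--Dyson spectrum both tend to $0$ as the window grows.

The quantity (\ref{ent}) concerns eigenvectors, while (\ref{chi}) and (\ref{sigma}) concern only eigenvalues. Our results connect them, whether or not the states at $E$ are localized.

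\begin{thm}\label{thm1}
There is an absolute constant $C$ such that, for the model (\ref{general}) with any $A$, $\lambda$ and $\mu_2$, and for every $E\in\mathbb{R}$,
\begin{equation}\label{sumrule}
\bigg|\Ent(E)-\int_0^\lambda\big(1-\chi(E,u)\big)\frac{du}u\bigg|\le\frac{C\sqrt{\log N}}{\lambda\rho(E)}.
\end{equation}
\end{thm}

\begin{cor}\label{cor1}
Consider a sequence of models (\ref{general}) and energies $E$, with $N\to\infty$, $\lambda$ fixed and $\rho(E)$ bounded below. This includes (\ref{model}) at any fixed energy, in any dimension. Then
\begin{equation}\label{bg-av}
\frac{\Ent(E)}{\log N}+\frac1{\log N}\int_{\lambda/N}^{\lambda}\chi(E,u)\frac{du}u=1+O\big((\log N)^{-1/2}\big).
\end{equation}
Suppose in addition that, for every $\epsilon\in(0,\frac12)$, $\chi(E,u)$ tends to a constant $\chi_*$ uniformly for $N^{-1+\epsilon}\le u\le N^{-\epsilon}$. Then $\Ent(E)/\log N\to1-\chi_*$. For (\ref{model}) this means that $D_1$ exists and
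\begin{equation}\label{bg}
\chi_*+\frac{D_1}d=1.
\end{equation}
\end{cor}

\noindent The next theorem treats the number variance. In dimensions $d\le3$ it determines the effective volume $e^{\Ent(E)}$ of the eigenvectors up to a factor independent of $L$.

\begin{thm}\label{thm2}
(i) For the model (\ref{model}) with $d\le3$, there is $C_\lambda$, depending only on $\lambda$, such that for all $\mu_2$, $L\ge1$ and $E\in\mathbb{R}$,
\begin{equation}\label{sumrule-var}
\bigg|\Ent(E)-\int_0^\lambda\big(1-\sigma(E,u)\big)\frac{du}u\bigg|\le\frac{C_\lambda}{\rho(E)}.
\end{equation}
The same bound holds with $\chi$ in place of $\sigma$.\\
(ii) There is an absolute constant $C$ such that, for every model (\ref{general}) and every bounded interval $J$,
$$\bigg|\int_J\Big(\Ent(E)-\int_0^\lambda\big(1-\sigma(E,u)\big)\frac{du}u\Big)\rho(E)\,dE\bigg|\le C\Big(1+\frac{|J|}\lambda\Big)\sqrt{\log N}.$$
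\end{thm}

\noindent For windows of length $(2L+1)^{-\gamma}$, as used in \cite{D}, this takes the following form.

\begin{cor}\label{cor2}
Consider (\ref{model}) with $d\le3$ and with $\lambda$, $\mu_2$ and $E$ fixed. As $L\to\infty$,
$$\frac{\Ent(E)}{\log(2L+1)}=\int_0^d\Big(1-\sigma\big(E,(2L+1)^{-\gamma}\big)\Big)d\gamma+O\Big(\frac1{\log L}\Big).$$
If $\sigma(E,(2L+1)^{-\gamma})\to\chi_*$ for almost every $\gamma\in(0,d)$, then $D_1$ exists and (\ref{bg}) holds.
\end{cor}

\begin{rem}
The results hold at every energy, so they apply at a mobility edge. They do not locate one, and we do not prove that $\chi_*$ exists there or that $0<\chi_*<1$. The proofs use the Cauchy factor $\mu_1$. For $d\ge4$ we obtain the statement for $\sigma$ only after averaging over the energy.
\end{rem}

\begin{rem}
The matrix $A$ in (\ref{general}) may contain magnetic fields or long range hopping. If it is random and independent of $V^\omega$, the results apply conditionally on $A$. For unitary matrices with independent uniform phases, such as the network of Chalker and Coddington \cite{CC}, the sum rule is an exact identity. We prove this in the Appendix.
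\end{rem}

In the localized regime, Poisson statistics go back to Molchanov \cite{Mo} and Minami \cite{Mi}. Counts in larger windows were studied there by Germinet--Klopp \cite{GK} and Grinshpon \cite{Gr}. Dolai \cite{D} dispensed with localization for (\ref{model}) and proved a law of large numbers for the counts when $0<\gamma<\frac{d-1}{2d}$. That limit depends only on the density of states, so it does not distinguish the phases. Our results show that the variance does.

On the delocalized side, preprints of OpenAI treat weak uniform disorder. They give absolutely continuous spectrum for $d\ge3$ \cite{O1} and GOE statistics on random regular graphs \cite{O2}. Yang--Yin \cite{YY} prove complete delocalization and GOE statistics on tori with $d\ge3$, for disorder that vanishes as a power of $L$. These works do not concern the transition between the phases.

For the transition itself, Altshuler--Zharekeshev--Kotochigova--Shklovskii \cite{AZKS} predicted a number variance proportional to the mean, with a coefficient between $0$ and $1$. Chalker--Kravtsov--Lerner \cite{CKL} proposed that the coefficient equals $(d-D_2)/2d$, where $D_2$ is the correlation dimension of the eigenvectors. That formula fails for strongly multifractal states; see Evers--Mirlin \cite{EM}. Bogomolny--Giraud \cite{BG} then conjectured (\ref{bg}), on the evidence of perturbative calculations and numerics for several critical ensembles. We know of no earlier proof of this relation for an Anderson model, or of the sum rule (\ref{sumrule}).

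We start from the classical formula for $|\psi(x)|^2$ as a ratio of determinants, surveyed in \cite{DPTZ}. A related formula underlies the relation of Thouless \cite{T} in one dimension. Taking logarithms and applying spectral averaging \cite{SW} gives the sum rule up to one covariance, which we bound by revealing the potential in a random order. The sharper bound for $d\le3$ adapts the finite-size argument of Chayes--Chayes--Fisher--Spencer \cite{CCFS}. It also uses a Dirichlet form built from squared resolvent entries. Such forms and their Schur complements are central in \cite{O1}; see also the account in \cite{YY}.

\section{Proof of the results}
We divide $H$ by $\lambda$ and so assume $\lambda=1$. Until Lemma \ref{lem-spread}, all constants are absolute. Let $g\le1/\pi$ be the density of $\mu_1*\mu_2$; it is continuous.

Let $H^x$ be $H$ with row and column $x$ removed, and let $\cN^x$ be its counting function. If $a_x$ is column $x$ of $A$ without its diagonal entry, then
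\begin{equation}\label{schur}
\begin{split}
\det(H-z)&=\big(\omega_x-\Sigma_x(z)\big)\det(H^x-z),\\
\Sigma_x(z)&=z-A_{xx}+\big\langle a_x,(H^x-z)^{-1}a_x\big\rangle.
\end{split}
\end{equation}
The function $\Sigma_x$ does not depend on $\omega_x$, and $\im\Sigma_x(z)\ge\im z$ for $\im z>0$. Let $H_{x,E}$ be $H$ with $\omega_x$ replaced by $\Sigma_x(E)$.

\begin{lem}\label{lem-palm}
For the entropy, and for counts in the intervals used below, the limit (\ref{palm}) exists at every $E$ and
\begin{equation}\label{palm2}
N\rho(E)\,\E_Ef=\sum_x\E\big[g(\Sigma_x(E))\,f(E,H_{x,E})\big].
\end{equation}
Regard (\ref{palm2}) as defining a joint law $\mathbb{P}_E$ of the site $x$ and the matrix. Then
\begin{equation}\label{ent2}
\Ent(E)=\E_E\log\Sigma_x'(E).
\end{equation}
The functions $\E_a\cN(a,b]$ and $\E_b\cN[a,b)$ are continuous on $\{a<b\}$.
\end{lem}
\begin{proof}
We have $(H-z)^{-1}_{xx}=(\omega_x-\Sigma_x(z))^{-1}$. So the spectral measure at $x$ has an atom of mass $1/\Sigma_x'(E)$ at each solution of $\Sigma_x(E)=\omega_x$. Changing variables from $\omega_x$ to $E$ gives
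\begin{equation}\label{averaging}
\E\sum_j|\psi_j(x)|^2f(E_j,H)=\int\E\big[g(\Sigma_x(E))f(E,H_{x,E})\big]dE.
\end{equation}
Fix $E$ and $b\ne E$. Almost surely neither is an eigenvalue of $H^x$. Also $\Sigma_x(b)\ne\Sigma_x(E)$ almost surely, since the difference is a rational function of the potential that tends to $b-E$ when all entries tend to $+\infty$. Hence $E$ is a simple eigenvalue of $H_{x,E}$ and $b$ is not an eigenvalue.

By dominated convergence, the integrand in (\ref{averaging}) is therefore continuous in $E$, and in the endpoints, for the functions in question. Summing over $x$ gives (\ref{palm2}). Formula (\ref{averaging}) also shows that, given the matrix, $x$ has law $|\psi(x)|^2$. This holds for almost every $E$, and then for every $E$ by the same continuity. Since $|\psi(x)|^2=1/\Sigma_x'(E)$, we get (\ref{ent2}).
\end{proof}

Under $\mathbb{P}_E$, interlacing gives $0\le\cN-1\le\cN^x$ on intervals containing $E$. Using $g\le1/\pi$ in (\ref{palm2}), and (\ref{lloyd}) for $H^x$, we obtain
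\begin{equation}\label{small}
\rho(E)\,\E_E\,\cN^x[E-u,E+u]\le CNu,\qquad\rho(E)\,|1-\chi(E,u)|\le CNu.
\end{equation}

We next remove $\mu_2$. Condition on $V_2$, and mark the conditional quantities with a hat. They are those of a model with $\mu_2=\delta_0$ and matrix $A+V_2$. By (\ref{palm2}), $\rho\,\E_Ef$ is the average of $\hat\rho\,\hat\E_Ef$ over $V_2$. By interlacing and (\ref{lloyd}), changing one entry of $V_2$ changes $N\hat\rho$ by at most $C$ at every energy. The Efron--Stein inequality gives
$$\Var(N\hat\rho(E))\le CN,\qquad\Var(\hat\E\,\cN(I))\le CN|I|^2.$$
Therefore
\begin{equation}\label{reduce}
N\rho\chi=\E\big[N\hat\rho\hat\chi\big]+O(Nu),\qquad\Var\cN(I)=\E\big[\widehat{\Var}\,\cN(I)\big]+O(N|I|^2).
\end{equation}
The estimates from which the theorems follow are linear in $\rho$, $\rho\,\E_E$, $\rho\chi$ and $\Var\cN(I)$, and uniform in the diagonal of $A$. By (\ref{reduce}) they pass to general $\mu_2$. So the lemmas and propositions below are proved for $\mu_2=\delta_0$.\\

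The variables $\zeta_x=(\omega_x+i)/(\omega_x-i)$ are now independent and uniform on the unit circle. The value $\zeta_x=0$ corresponds to $\omega_x=-i$. For $K\subset\Lambda$, let $G^K(z)$ be the resolvent of $H$ after setting $\omega_k=-i$ for all $k\in K$. It exists for $\im z>0$, and almost surely for each fixed real $z$. Define a matrix on $\ell^2(K)$ by
$$S^K(z)=1+2i\,G^K(z)\big|_{K\times K},\qquad s_k^K(z)=S^K_{kk}(z).$$
The identity $\im G^K=G^K(1_K+\im z)(G^K)^*$ shows that $S^K(z)$ is a contraction, and is unitary for real $z$. The rank one formula gives, for $k\in K$ and $x,y\in K\setminus k$,
\begin{equation}\label{step}
S^{K\setminus k}_{xy}=S^K_{xy}+\frac{\zeta_k}{1-\zeta_ks^K_k}\,S^K_{xk}S^K_{ky}.
\end{equation}
The last term vanishes if $|s_k^K|=1$.

Let $Z^K$ be diagonal with entries $\zeta_x$ off $K$ and $0$ on $K$. Using principal branches, put
$$F^K(z)=\Tr\log\big(1-Z^KS^\Lambda(z)\big),\qquad F=F^\emptyset.$$
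Since $\omega_k+i=-2i\zeta_k/(1-\zeta_k)$, we have
\begin{equation}\label{logdet}
e^{F(z)}=\frac{\det(H-z)\prod_x(1-\zeta_x)}{\det(A-z-i)},\qquad F^{K\setminus k}-F^K=\log(1-\zeta_ks_k^K).
\end{equation}
The increments in (\ref{step}) and (\ref{logdet}) are analytic for $|\zeta_k|<1$. So averaging a polynomial in these quantities over $\zeta_k$ amounts to setting $\zeta_k=0$. We call this the \emph{mean value property}. In particular, $F^K$ is the average of $F$ over the variables in $K$, and $\E F=0$. For real $a<b$,
\begin{equation}\label{countF}
\cN[a,b]-\E\,\cN[a,b]=-\frac1\pi\im\big(F(b)-F(a)\big).
\end{equation}

Give the sites independent uniform labels in $[0,1]$, and let $K_p$ be the set of sites with label at most $p$. We write $\E^{(k)}$, or $\E^{(k,x)}$, for the expectation when the label of $k$, or of both $k$ and $x$, is set to $0$. For a function $f$ of the potential, let $f^K$ be its average over the variables in $K$. Put $\Cov(f,h)=\E[f\bar h]-\E f\,\E\bar h$. Reveal the variables in order of decreasing label. Orthogonality of the martingale increments gives the standard formula (compare Chatterjee \cite{Ch})
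\begin{equation}\label{cov}
\Cov(f,h)=\sum_k\int_0^1\E^{(k)}\Big[\big(f^{K_p\setminus k}-f^{K_p}\big)\overline{\big(h^{K_p\setminus k}-h^{K_p}\big)}\Big]dp.
\end{equation}

Shifting $A$, we take the energy to be $0$. Write $\rho=\rho(0)$, $\chi(u)=\chi(0,u)$, $\cN(u)=\cN[-u,u]$ and $\cN^x(u)=\cN^x[-u,u]$. Put $s_x=s_x^{\{x\}}$, so that
\begin{equation}\label{sx}
\Sigma_x(z)+i=\frac{2i}{1-s_x(z)},\qquad g(\Sigma_x(0))=\frac{1-\re s_x(0)}{2\pi}.
\end{equation}
The error in the sum rule will be controlled by
\begin{equation}\label{X}
X(z)=\sum_x\Cov\big(s_x(0),F(z)\big),\qquad\im z\ge0.
\end{equation}

Let $\langle f\rangle_\eta=\frac1\pi\int_0^\pi f(\eta e^{i\theta})\,d\theta$. For real $t$ we have $\langle\log|t-z|\rangle_\eta=\log\max(|t|,\eta)$. Hence, for $0<\eta<\eta'$,
\begin{equation}\label{jensen}
\int_\eta^{\eta'}\cN(u)\frac{du}u=\big\langle\log|\det(H-z)|\big\rangle_{\eta'}-\big\langle\log|\det(H-z)|\big\rangle_\eta,
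\end{equation}
and likewise for $H^x$. Define
$$m_x(\eta)=\Big\langle\log\Big|\frac{\Sigma_x(z)-\Sigma_x(0)}z\Big|\Big\rangle_\eta,\quad m_x(0)=\log\Sigma_x'(0),\quad M(\eta)=\E_0\,m_x(\eta).$$
Then $M(0)=\Ent(0)$ by (\ref{ent2}). Under $\mathbb{P}_0$ we have $\omega_x=\Sigma_x(0)$, so (\ref{schur}) and (\ref{jensen}) give
\begin{equation}\label{mdiff}
m_x(\eta)-m_x(\eta')=\int_\eta^{\eta'}\big(\cN^x(u)+1-\cN(u)\big)\frac{du}u.
\end{equation}
By interlacing, the bracket lies in $\{0,1,2\}$ and is at most $\cN^x(u)$. With (\ref{small}) this yields
\begin{equation}\label{Mreg}
0\le M(\eta)-M(\eta')\le2\log\frac{\eta'}\eta,\qquad0\le\rho\,\big(M(0)-M(\eta)\big)\le CN\eta.
\end{equation}

\begin{prop}\label{prop-id}
We have $\rho|M(1)|\le C$, and for $0\le\eta\le1$,
\begin{equation}\label{id}
\rho\,\bigg|M(\eta)-\int_\eta^1\big(1-\chi(u)\big)\frac{du}u\bigg|\le C+\frac CN\sup_{\im z\ge0}|X(z)|.
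\end{equation}
\end{prop}
\begin{proof}
By (\ref{small}) and (\ref{Mreg}) we may assume $\eta>0$. Let $T=\int_\eta^1\cN(u)\,du/u$, and let $T^x$ be the same integral for $H^x$. By (\ref{mdiff}),
\begin{equation}\label{id1}
\int_\eta^1\big(1-\chi(u)\big)\frac{du}u=M(\eta)-M(1)+\E T-\E_0T^x.
\end{equation}
Put $n_x(\eta)=\langle\log|\Sigma_x(z)+i|\rangle_\eta\ge0$. The Cauchy average of $\log|\omega_x-\Sigma_x|$ is $\log|\Sigma_x+i|$. So the average of $T$ over $\omega_x$ is $T^x+n_x(1)-n_x(\eta)$. Since $\sum_x\E\,g(\Sigma_x(0))=N\rho$, formula (\ref{palm2}) gives
\begin{equation}\label{id2}
N\rho\,\E_0\big[T^x+n_x(1)-n_x(\eta)\big]=N\rho\,\E T+\sum_x\Cov\big(g(\Sigma_x(0)),T\big).
\end{equation}
By (\ref{logdet}) and (\ref{jensen}), $T-\E T=\re(\langle F\rangle_1-\langle F\rangle_\eta)$. The mean value property gives $\E[s_x(0)F(z)]=0$. By (\ref{sx}), the last sum in (\ref{id2}) therefore equals
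$$-\frac1{4\pi}\re\big(\langle X\rangle_1-\langle X\rangle_\eta\big).$$

It remains to bound $\rho\,\E_0n_x(\eta)$ for $\eta\le1$, and $\rho|M(1)|$. We have
$$\im z\le|\Sigma_x(z)-\Sigma_x(0)|\le2\,|\Sigma_x(z)+i|\,|\Sigma_x(0)+i|.$$
So both bounds follow once we show that
\begin{equation}\label{logbound}
\E\big[g(\Sigma_x(0))\log|\Sigma_x(z)+i|\big]\le C\qquad\text{for }|z|\le1,\ \im z\ge0.
\end{equation}
Let $\tau(z)=-1/(A-z-i)^{-1}_{xx}=2i/(1-s_x^\Lambda(z))$. This function maps $\{\im z>-1\}$ into the upper half-plane. By the Schwarz--Pick lemma, $1\le|\tau(z)|\le C|\tau(0)|$ for the $z$ in (\ref{logbound}). The mean value property gives $\E\,g(\Sigma_x(0))\le1/(\pi|\tau(0)|)$.

For $r<1$, the real part of $(1-rs_x(z))^{-1/2}$ is at least $2^{-1/2}$ times its modulus. Applying the mean value property and letting $r\uparrow1$, we get $\E|\Sigma_x(z)+i|^{1/2}\le\sqrt2\,|\tau(z)|^{1/2}$. Hence the left side of (\ref{logbound}) is at most
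$$\frac{\log|\tau(z)|}{\pi|\tau(0)|}+\frac1\pi\,\E\log^+\Big|\frac{\Sigma_x(z)+i}{\tau(z)}\Big|\le C.\qedhere$$
\end{proof}

Estimating (\ref{cov}) by absolute values would give $|X|\le CN\log N$, which is as large as the main term. The next proposition finds the required cancellation.

\begin{prop}\label{prop-X}
For $\im z\ge0$ we have $|X(z)|\le CN\sqrt{\log N}$.
\end{prop}
\begin{proof}
Since $s_x(0)$ does not depend on $\omega_x$, we may replace $F$ by $F^{\{x\}}$ in (\ref{X}). Apply (\ref{cov}) to the remaining variables; the increments are given by (\ref{step}) and (\ref{logdet}). For $|s|<1$, $|t|\le1$ and $\zeta$ uniform on the circle,
$$\E\Big[\frac{\zeta}{1-\zeta s}\,\overline{\log(1-\zeta t)}\Big]=-\sum_{n\ge1}\frac{s^{n-1}\bar t^{\,n}}n=:\phi(s,t).$$
Forcing $x$ into $K_p$ is the same as inserting the factor $p^{-1}1(x\in K_p)$. Therefore
\begin{equation}\label{Xrep}
X(z)=\sum_k\int_0^1b_k(p)\frac{dp}p,\qquad b_k(p)=\E^{(k)}\big[Y_p\,\phi(s_p,t_p)\big],
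\end{equation}
where, for fixed $k$,
$$s_p=s_k^{K_p}(0),\qquad t_p=s_k^{K_p}(z),\qquad Y_p=\sum_{x\in K_p\setminus k}S^{K_p}_{kx}(0)\,S^{K_p}_{xk}(0).$$
By unitarity, $|Y_p|\le1-|s_p|^2$. When $|s_p|=1$, the product $Y_p\phi$ is read as $0$. Both $|\phi|$ and $|\partial_{\bar t}\phi|$ are at most $(1-|s|)^{-1}$. So, for $|t|,|t'|\le1$,
\begin{equation}\label{lip}
|Y_p\phi(s_p,t)|\le2,\qquad|Y_p\phi(s_p,t)-Y_p\phi(s_p,t')|\le2|t-t'|.
\end{equation}
Since $Y_p=0$ when $K_p=\{k\}$, we also have $|b_k(p)|\le2Np$.

Let $\mathcal{F}_p$ be generated by $K_p$ and by the labels and potentials off $K_p$. Take $p\le\frac12$. Given $\mathcal{F}_{2p}$, each site of $K_{2p}\setminus k$ belongs to $K_p$ with probability $\frac12$. Together with the mean value property, this gives
$$\E^{(k)}\big[Y_ps_p^{n-1}\,\big|\,\mathcal{F}_{2p}\big]=\tfrac12Y_{2p}s_{2p}^{n-1},\qquad n\ge1.$$
Multiply by $-\bar t_{2p}^{\,n}/n$ and sum over $n$. The series is dominated by $2$, so $\E^{(k)}[Y_p\phi(s_p,t_{2p})]=\frac12b_k(2p)$. By (\ref{lip}),
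\begin{equation}\label{rec}
\big|b_k(p)-\tfrac12b_k(2p)\big|\le2\,\E^{(k)}|t_p-t_{2p}|.
\end{equation}

Fix $p\in(\frac12,1]$ and put $p_j=2^{-j}p$ and $\ell=\lceil\log_2N\rceil$. The sequence $t_{p_j}$ is a martingale bounded by $1$, so
$$\sum_{j=1}^\ell\E^{(k)}|t_{p_j}-t_{p_{j-1}}|\le\sqrt\ell\,\Big(\sum_{j\ge1}\E^{(k)}|t_{p_j}-t_{p_{j-1}}|^2\Big)^{1/2}\le\sqrt\ell.$$
Summing (\ref{rec}) gives $\sum_{j=0}^\ell|b_k(p_j)|\le4+4\sqrt\ell$. The remaining terms add at most $2N2^{-\ell}\le2$. Integrating over $p\in(\frac12,1]$ and using (\ref{Xrep}) completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm1}.} Propositions \ref{prop-id} and \ref{prop-X}, with (\ref{reduce}), give for any $\mu_2$
\begin{equation}\label{scale}
\rho\,\bigg|M(\eta)-\int_\eta^1\big(1-\chi(u)\big)\frac{du}u\bigg|\le C\sqrt{\log N},\qquad0\le\eta\le1.
\end{equation}
The case $\eta=0$ is (\ref{sumrule}).\qed\\

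\noindent{\bf Proof of Corollary \ref{cor1}.} By (\ref{small}), the range $u\le1/N$ contributes $O(1)$ to the integral in (\ref{sumrule}). This proves (\ref{bg-av}).

For the second claim let $\eta=N^{-1+\epsilon}$ and $\eta'=N^{-\epsilon}$. By (\ref{scale}) and the hypothesis,
$$M(\eta)-M(\eta')=(1-\chi_*)(1-2\epsilon)\log N+o(\log N).$$
By (\ref{Mreg}), $M(0)-M(1/N)=O(1)$, and we know that $M(1)=O(1)$. So (\ref{Mreg}) bounds both $|M(0)-M(\eta)|$ and $|M(\eta')|$ by $2\epsilon\log N+O(1)$. Divide by $\log N$, let $N\to\infty$, and then let $\epsilon\downarrow0$.\qed\\

We turn to the number variance. Write $W(a,b)=\Var\cN[a,b]$, and let $D=(\partial_a+\partial_b)W$ be its derivative under translation of the interval.

\begin{lem}\label{lem-W}
The function $W$ is $C^1$ on $\{a<b\}$ and satisfies $W(a,b)\le CN(b-a)$. Moreover
\begin{equation}\label{Wder}
\begin{split}
\frac d{du}\,\frac{W(E,E+u)+W(E-u,E)}2={}&N\rho(E)\chi(E,u)\\
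&+\frac{D(E,E+u)-D(E-u,E)}2.
\end{split}
\end{equation}
\end{lem}
\begin{proof}
Let $\im z>0$ and $G=G^\emptyset(z)$. As sites are removed from $K$ one at a time, the matrices $G^K(z)$ form a martingale with increments of rank at most one. The trace of such an increment is bounded by its Hilbert--Schmidt norm. Hence
$$\Var\Tr G\le\E\|G\|_{HS}^2=\frac{\E\im\Tr G}{\im z}\le\frac N{\im z}.$$
Now $F'(z)=\E\Tr G-\Tr G$. Integrating along the semicircle with diameter $[a,b]$ gives $\|F(b)-F(a)\|_{L^2}\le C\sqrt{N(b-a)}$. By (\ref{countF}), this bounds $W$.

Counting each pair of eigenvalues from its left member gives
\begin{equation}\label{Wpalm}
W(a,b)=N\int_a^b\rho(t)\big\{1+2\,\E_t\cN(t,b]-2\,\E\,\cN(t,b]\big\}dt.
\end{equation}
There is a similar formula with $\cN[a,t)$, obtained by counting from the right. By Lemma \ref{lem-palm}, the first formula gives a continuous $\partial_aW$ and the second a continuous $\partial_bW$. They also give
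$$-\partial_aW(E,E+u)+\partial_bW(E-u,E)=2N\rho(E)\chi(E,u),$$
which is equivalent to (\ref{Wder}).
\end{proof}

In the next three statements $\Lambda=\Lambda_L$ with $d\le3$, and $A$ is $\lambda^{-1}\Delta_L$ plus an arbitrary real diagonal matrix. Constants may now depend on the original value of $\lambda$. Since $A$ is real, the matrices $G^K$ and $S^K$ are symmetric.

\begin{lem}\label{lem-spread}
For $\im z\ge0$ and $0<p\le1$,
$$\sum_{k\ne x}|k-x|^2\,\E^{(k,x)}\big|S^{K_p}_{kx}(z)\big|^2\le\frac{CN}{p^2}.$$
\end{lem}
\begin{proof}
First let $z$ be real. For a coordinate function $f$ on $\Lambda_L$, put
$$\mathcal{E}^K=\sum_{x,y\in K}|S^K_{xy}|^2(f_x-f_y)^2.$$
Let $k\in K$ and $c=1-|s_k^K|^2=\sum_{x\ne k}|S^K_{xk}|^2$. If $c=0$, then $\mathcal{E}^{K\setminus k}=\mathcal{E}^K$. Otherwise, by (\ref{step}), the average of $|S_{xy}^{K\setminus k}|^2$ over $\zeta_k$ is $|S^K_{xy}|^2+c^{-1}|S^K_{xk}|^2|S^K_{yk}|^2$. Expanding $f_x-f_y=(f_x-f_k)-(f_y-f_k)$, we find that the average of $\mathcal{E}^{K\setminus k}$ is
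$$\mathcal{E}^K-\frac2c\Big(\sum_{x\in K\setminus k}|S^K_{xk}|^2(f_x-f_k)\Big)^2\le\mathcal{E}^K.$$
Since $\|G^\Lambda\|\le1$, it follows that for every $K$,
$$\E\,\mathcal{E}^K\le\mathcal{E}^\Lambda=4\big\|G^\Lambda[A,f]G^\Lambda\big\|_{HS}^2\le CN.$$
Take $K=K_p$ and sum over the $d$ coordinates. Two given sites lie in $K_p$ with probability $p^2$, so the lemma holds for real $z$.

Finally, $S^K(a+i\eta)$ is the average of $S^K(a)$ over an additional independent Cauchy potential with parameter $\eta$. Our bound is uniform in the diagonal of $A$, so Jensen's inequality gives the general case.
\end{proof}

The next lemma bounds the response of a function of $s_k^{K_p}$ to a simultaneous change in the law of all the sites. Nearby sites are treated by orthogonality, as in \cite{CCFS}, and distant ones by Lemma \ref{lem-spread}.

\begin{lem}\label{lem-response}
Let $f$ be a function on the closed bidisc whose H\"older norm of exponent $\alpha=0.99$ is at most $1$. For $\im z,\im z'\ge0$, put $f_{k,p}=f(s_k^{K_p}(z),s_k^{K_p}(z'))$. Suppose that $0<u\le1$ and
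$$\sum_k\E^{(k)}|f_{k,p}|^2\le N\min(1,u/p)\qquad\text{for all }p\in(0,1].$$
Then
$$\sum_k\int_0^1\Big|\sum_{x\ne k}\E^{(k)}\big[\bar\zeta_xf_{k,p}\,\big|\,x\notin K_p\big]\Big|\,dp\le CNu^{1/50}.$$
\end{lem}
\begin{proof}
Split the inner sum at $|x-k|=R$, where $R=p^{-0.6}u^{-0.02}\ge1$. The variables $\bar\zeta_x1(x\notin K_p)$ are orthogonal, with second moment $1-p$. By Cauchy--Schwarz, the terms with $|x-k|\le R$ contribute, after summation over $k$, at most
$$\frac{CNR^{3/2}}{\sqrt{1-p}}\min(1,u/p)^{1/2}\le\frac{CNR^{3/2}}{\sqrt{1-p}}\Big(\frac up\Big)^{0.05}=\frac{CNp^{-0.95}u^{0.02}}{\sqrt{1-p}}.$$

For $|x-k|>R$, subtract from $f_{k,p}$ its value when $x$ is added to $K_p$. That value does not depend on $\zeta_x$, so the expectation is unchanged. We have $\E|1-\zeta_xs|^{-\alpha}\le C$ uniformly for $|s|\le1$. By (\ref{step}), each term is thus at most
$$C\,\E^{(k,x)}\Big(\big|S^{K_p}_{kx}(z)\big|^{2\alpha}+\big|S^{K_p}_{kx}(z')\big|^{2\alpha}\Big).$$
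By H\"older's inequality and Lemma \ref{lem-spread}, the sum of these terms over $k$ and $x$ is at most
$$C\Big(\frac N{p^2}\Big)^{\alpha}\Big(N\sum_{|y|>R}|y|^{-198}\Big)^{1-\alpha}\le CNp^{-1.98}R^{-1.95}=CNp^{-0.81}u^{0.039}.$$
Both bounds are integrable over $p\in(0,1)$.
\end{proof}

\begin{prop}\label{prop-three}
For $d\le3$ we have $|X(z)|\le CN$ when $\im z\ge0$, and $|D(a,b)|\le CN(b-a)^{1/50}$ when $0<b-a\le1$.
\end{prop}
\begin{proof}
Let $\Li_2(w)=\sum_{n\ge1}w^n/n^2$. It is H\"older continuous on the closed disc with every exponent less than $1$. Condition on $\zeta_x$ and apply (\ref{cov}) and (\ref{logdet}) to the other variables. This gives
\begin{equation}\label{third}
\begin{split}
\E\big[\bar\zeta_xF(z)\overline{F(z')}\big]={}&\E\Big[\bar\zeta_x\log\big(1-\zeta_xs_x^\Lambda(z)\big)\overline{\log\big(1-\zeta_xs_x^\Lambda(z')\big)}\Big]\\
&+\sum_{k\ne x}\int_0^1\E^{(k)}\Big[\bar\zeta_x\Li_2\big(s_k^{K_p}(z)\overline{s_k^{K_p}(z')}\big)\,\Big|\,x\notin K_p\Big]dp.
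\end{split}
\end{equation}
The first term is bounded. By Lemma \ref{lem-response} with $u=1$, the sum of (\ref{third}) over $x$ is $O(N)$.

On the other hand, $F=F^{\{x\}}+\log(1-\zeta_xs_x)$. Averaging over $\zeta_x$ first, we get
$$\E\big[\bar\zeta_xF(0)\overline{F(z)}\big]=-\E\big[s_x(0)\overline{F^{\{x\}}(z)}\big]+\sum_{n\ge1}\frac{\E\big[s_x(0)^{n+1}\overline{s_x(z)}^{\,n}\big]}{n(n+1)}.$$
The sum of this over $x$ is $-X(z)+O(N)$. Hence $|X(z)|\le CN$.

Now let $u=b-a$ and $\Phi=F(b)-F(a)$. Translating the interval is equivalent to translating all the $\omega_x$ in the opposite direction, and $(g'/g)(\omega_x)=-\im\zeta_x$. By (\ref{countF}),
$$D(a,b)=-\frac1{\pi^2}\sum_x\E\big[(\im\Phi)^2\im\zeta_x\big].$$
The mean value property gives $\E[\Phi^2\zeta_x]=\E[\Phi^2\bar\zeta_x]=0$, because $\E[\Phi^2|\zeta_x]$ is analytic in $\zeta_x$ and vanishes to second order at $0$. Therefore
\begin{equation}\label{Dbound}
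|D(a,b)|\le\frac1{2\pi^2}\Big|\sum_x\E\big[\bar\zeta_x|\Phi|^2\big]\Big|.
\end{equation}
Expand $|\Phi|^2$ and use (\ref{third}). The dilogarithms combine into the H\"older function
$$f(s,t)=\sum_{n\ge1}\frac{|s^n-t^n|^2}{n^2}\le C|s-t|.$$
The first terms of (\ref{third}) contribute at most $\sum_xf(s_x^\Lambda(a),s_x^\Lambda(b))\le CNu$.

For the other terms we check the hypothesis of Lemma \ref{lem-response}. For real $t$ we have $|\partial_ts_k^K(t)|\le2\|G^K(t)e_k\|^2$, where $e_k$ is the basis vector at $k$. Also
$$\E\sum_{k\in K}\|G^K(t)e_k\|^2=\E\im\Tr G^K(t)\le N,$$
where the inequality follows from the case $\im z>0$ by Fatou's lemma. Take $K=K_p$ and integrate over $t\in[a,b]$ to obtain
$$\sum_k\E^{(k)}\big|s_k^{K_p}(a)-s_k^{K_p}(b)\big|\le\frac{2Nu}p.$$
So Lemma \ref{lem-response} applies to a constant multiple of $f$, and the right side of (\ref{Dbound}) is at most $CNu^{1/50}$.
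\end{proof}

\noindent{\bf Proof of Theorem \ref{thm2}.} Define
$$q(E,u)=\frac1u\int_0^u\big(1-\chi(E,v)\big)dv.$$
By (\ref{small}) and Fubini's theorem,
\begin{equation}\label{qint}
\int_0^1q(E,u)\frac{du}u=\int_0^1\big(1-\chi(E,u)\big)\frac{du}u-q(E,1).
\end{equation}
Let $u\le1$. Since $|\rho'|\le\rho$, the ratio of $N\rho(E)u$ to $\E\,\cN(I_{E,u})$ is $1+O(u)$. So Lemma \ref{lem-W} and (\ref{reduce}) give, for any $\mu_2$,
\begin{equation}\label{sig}
\rho(E)\sigma(E,u)=\frac{\Var\cN(I_{E,u})}{Nu}+O(u)\le C.
\end{equation}

(i) The statement for $\chi$ follows from Propositions \ref{prop-id} and \ref{prop-three} and (\ref{reduce}).

For $\mu_2=\delta_0$, the bound on $D$ shows that $\Var\cN(I_{E,u})$ differs from each of $W(E,E+u)$ and $W(E-u,E)$ by $O(Nu^{1+1/50})$. Integrate (\ref{Wder}), and then use (\ref{reduce}) and (\ref{sig}). For any $\mu_2$ this gives
$$\rho(E)\big(1-\sigma(E,u)\big)=\rho(E)\,q(E,u)+O(u^{1/50}),\qquad0<u\le1.$$
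At $u=1$ it follows that $\rho(E)|q(E,1)|\le C$. Integrating against $du/u$ and using (\ref{qint}) proves (\ref{sumrule-var}).

(ii) Here all constants are absolute. The integral $\int_JD(E,E+u)\,dE$ is a difference of two values of $W$, so it is $O(Nu)$. The same holds for $D(E-u,E)$. Shifting $J$ by $u/2$ changes $\int_J\Var\cN(I_{E,u})\,dE$ by $O(Nu^2)$. Hence (\ref{Wder}), (\ref{reduce}) and (\ref{sig}) give
$$\int_J\rho(E)\big(1-\sigma(E,u)\big)dE=\int_J\rho(E)\,q(E,u)\,dE+O\big((1+|J|)u\big).$$
At $u=1$ it follows that $|\int_J\rho(E)q(E,1)\,dE|\le C(1+|J|)$. By (\ref{Wpalm}) and (\ref{small}), $\rho|1-\sigma|\le CNu$. So we may integrate against $du/u$ and exchange the integrals. The claim follows from (\ref{qint}) and Theorem \ref{thm1}.\qed\\

\noindent{\bf Proof of Corollary \ref{cor2}.} The density $\rho(E)$ is bounded below uniformly in $L$. By Lemma \ref{lem-W} and (\ref{reduce}), $\sigma(E,u)$ is then bounded for bounded $u$. We also have $|1-\sigma(E,u)|\le CNu$. So replacing the range of integration in (\ref{sumrule-var}) by $[1/N,1]$ costs $O(1)$. Substituting $u=(2L+1)^{-\gamma}$ proves the first claim, and the second follows by dominated convergence.\qed

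\appendix
\section{Appendix}
In the unitary analogue of (\ref{general}), the weight $g(\Sigma_x)$ in (\ref{palm2}) becomes a constant. The covariance (\ref{X}) then disappears, and the sum rule is exact.

\begin{prop}
Let $S$ be any $N\times N$ unitary matrix, and let $Z$ be diagonal with independent entries $\zeta_x$, uniform on the unit circle. Let $w_j$ and $\psi_j$ be the eigenvalues and normalized eigenvectors of $U=ZS$. Let $\kappa(n)=N^{-1}\E|\Tr U^n|^2$ be the spectral form factor. Then the spectrum is almost surely simple, and
\begin{equation}\label{exact}
\begin{split}
-\frac1N\,\E\sum_{j,x}|\psi_j(x)|^2\log|\psi_j(x)|^2&=\frac1N\,\E\sum_{j\ne l}\log|w_j-w_l|\\
&=\lim_{r\uparrow1}\sum_{n\ge1}r^n\,\frac{1-\kappa(n)}n.
\end{split}
\end{equation}
\end{prop}
\begin{proof}
Let $Q_x(z)$ be the determinant of $1-zU$ with row and column $x$ removed. It does not depend on $\zeta_x$, it has no zeros in the open disc, and $Q_x(0)=1$.

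For $n\ge1$, the average of $(U^n)_{xx}$ over $\zeta_x$ vanishes. So the average over $\zeta_x$ of the spectral measure at $x$ is the uniform measure on the circle. A multiple eigenvalue $w$ satisfies $Q_x(\bar w)=0$ for every $x$. Hence almost surely there is none.

Comparing residues in $(1-zU)^{-1}_{xx}=Q_x(z)/\det(1-zU)$ gives
$$|\psi_j(x)|^2=\frac{|Q_x(\bar w_j)|}{\prod_{l\ne j}|w_j-w_l|}.$$
The average over $\zeta_x$ of $\sum_j|\psi_j(x)|^2\log|Q_x(\bar w_j)|$ is the mean of $\log|Q_x|$ on the circle, which is $\log|Q_x(0)|=0$. Now take logarithms in the last display, multiply by $|\psi_j(x)|^2$, sum over $j$ and $x$, and take expectations. This proves the first equality.

The second follows from
$$\sum_{j\ne l}\log|1-rw_j\bar w_l|=\sum_{n\ge1}r^n\,\frac{N-|\Tr U^n|^2}n$$
by dominated convergence, since $\sqrt r\,|1-w|\le|1-rw|\le2$ for $|w|=1$.
\end{proof}

\begin{rem}
The identity remains true for random $S$ independent of $Z$, and it can yield a non-integer dimension. Suppose that the eigenphases of such an ensemble are uniformly distributed subject to all gaps exceeding $2\pi a/N$, where $0<a<1$. This is the law found by Bogomolny--Giraud--Schmit \cite{BGS} for the Ruijsenaars--Schneider Lax matrices, and its compressibility is $(1-a)^2$.

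The sum of $k$ consecutive gaps is then distributed as $2\pi\xi_k$, where $\xi_k=ak/N+(1-a)B_k$ and $B_k$ has the law $\mathrm{Beta}(k,N-k)$. The middle term of (\ref{exact}) equals $\sum_{k=1}^{N-1}\E\log(2\sin\pi\xi_k)$. For $k\le N/2$, Taylor expansion gives
$$\E\log(2\sin\pi\xi_k)=\log\Big(2\sin\frac{\pi k}N\Big)-\frac{(1-a)^2}{2k}+O_a\big(k^{-3/2}+N^{-1}\big).$$
The terms for $k$ and $N-k$ agree, and $\prod_{k=1}^{N-1}2\sin(\pi k/N)=N$. So the mean eigenvector entropy of such an ensemble is $a(2-a)\log N+O_a(1)$.
\end{rem}

\end{document}
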